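# A Sharp Threshold for Global Multi-Attribute Graph Estimation with Sparse-Group Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study estimation of a Gaussian graphical model with $p$ nodes and $m$ attributes per node from $n<N=mp$ samples, using a log-likelihood with a sparse-group non-convex penalty $\rho$ and mixing parameter $\alpha$. Existing guarantees cover a local solution, or the minimizer over a spectral-norm ball small enough to make the objective convex. We determine how far this ball can be enlarged. Let
$$\theta_*=\frac{N-n}{\left(\alpha+\frac{1-\alpha}{m}\right)n(2N-n)}.$$
If $\rho(u)$ falls below $(1-\delta)\theta_*\ln u$ somewhere in $1<u\le R$, then with high probability every global minimizer over the ball of radius $R$ has a very large norm and the wrong graph. If $\rho(u)$ stays above $(1+\delta)\theta_*\ln u$, the global minimizer is unique and recovers the graph exactly. Under regularity conditions on the model and the penalty, this dichotomy holds from order $\ln N$ samples up to $n=N-1$, without irrepresentability. It gives the critical radius for the SCAD penalty and the critical strength of the unconstrained log-sum penalty.

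**Index Terms**—Graph learning, multi-attribute graphs, global minimizers, lower bounds, log-sum and SCAD penalties.

## I. Introduction

A Gaussian graphical model records conditional independence through the zeros of a precision matrix. When each node carries several variables, a missing edge corresponds to a zero block [2]. Tugnait [1] estimates such graphs by penalizing both entries and blocks, using the log-sum or the smoothly clipped absolute deviation (SCAD) penalty to reduce the bias of the lasso.

That estimator is defined as a minimizer over all positive definite matrices, but its analysis is local. Theorems 1 and 4 of [1] produce an accurate local minimizer or stationary point. Theorems 2 and 5 identify it as the unique minimizer over a ball on which the objective is convex. This paper finds the largest ball on which such a conclusion can hold.

### A. Related Work

Local minimizers for single-attribute graphs are analyzed in [3]. Loh and Wainwright [4] prove support recovery for SCAD without irrepresentability, on a ball of constant radius that ensures convexity. There is a global theory for concave penalized least squares [5], but that loss is bounded below. The Gaussian loss is not when $n<N$.

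The closest work on the global problem is Carter's [6], which concerns existence. For element-wise penalties growing like $\theta\ln u$, Propositions 6 and 7 there give existence when $\theta$ is at least of order $N-n$, and non-existence when $\theta$ is at most of order $N^{-2}$.

Existence of the unpenalized estimate on a fixed graph is tied to rigidity theory [7], [8]. Our example in Sec. IV is a stress matrix of lateration type [9], and our Lemma 1 is a quantitative relative of the dimension counts in that literature. We also use the fixed-point argument of [10], likelihood-ratio union bounds as in [11], Warren's bound on sign patterns [12], [13], and a rounding theorem of Kyng, Luh and Song [14].

### B. Our Contributions

Theorem 1 is a lower bound for a general class of non-convex penalties. Theorem 2 matches it, including the leading constant. There are two main consequences.

- For SCAD with parameters $(\lambda,a)$, the radius $0.99\sqrt{(a-1)/m}$ of [1] can be replaced by $\exp\{(1-o(1))(a+1)\lambda^2/(2\theta_*)\}$. The constant in the exponent cannot be increased.
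- For log-sum with parameters $(\lambda,\epsilon)$, the constraint can be removed when $\lambda\epsilon\ge(1+\delta)\theta_*$ and $\epsilon$ is suitably chosen. Just below $\theta_*$ no minimizer exists. For Gaussian samples, this closes the gap in [6] up to a factor $1+o(1)$ (Theorem 3).

### C. Outline

Secs. II and III give the model and the objective. Sec. IV constructs the example behind the lower bound. The results are stated in Sec. V, and Sec. VI applies the example to an experiment of [1]. Proofs are in Appendices A–C.

### D. Notation

We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\|M\|_1$ and $\|M\|_\infty$ for the entrywise norms, and $\|M\|_{1,\infty}$ for the largest absolute row sum. Eigenvalues $\phi_k(M)$ are in decreasing order, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, and $\ln_+=\max(\ln,0)$. For a set $g$ of positions, $M_g$ is $M$ with all other entries set to zero.

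## II. System Model

The columns of $X\in\mathbb R^{N\times n}$ are independent $\mathcal N(0,\Sigma^*)$ vectors, where $n<N=mp$. Put
$$\Omega^*=(\Sigma^*)^{-1},\qquad \hat\Sigma=XX^\top/n,\qquad \sigma=\sqrt{\ln N/n}.$$
A matrix $\Omega$ is partitioned into $m\times m$ blocks $\Omega^{(k\ell)}$. Its graph joins nodes $k\ne\ell$ when $\Omega^{(k\ell)}\ne0$. The true graph is that of $\Omega^*$. A position outside the diagonal blocks is called a *cross position*.

## III. Penalized Negative Log-Likelihood

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing with $\rho(0)=0$, and let $\alpha\in[0,1]$. The objective of [1] is $\bar{\mathcal L}=\mathcal L+P$, where
$$\mathcal L(\Omega)=\langle\hat\Sigma,\Omega\rangle-\ln\det\Omega,$$
$$P(\Omega)=\alpha\sum_{i\ne j}\rho(|\Omega_{ij}|)+(1-\alpha)m\sum_{k\ne\ell}\rho(\|\Omega^{(k\ell)}\|_F).$$
We write $P(\Omega)=\sum_gw_g\rho(\|\Omega_g\|_F)$. Here the *groups* $g$ are the entries and blocks above whose weight $w_g$ is positive. Each position lies in at most two groups.

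The log-sum penalty is $\rho(u)=\lambda\epsilon\ln(1+u/\epsilon)$. The SCAD penalty has derivative $\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ with $a>2$, and equals $(a+1)\lambda^2/2$ for $u\ge a\lambda$. Define
$$c_\alpha=\alpha+\frac{1-\alpha}{m},\qquad \theta_*=\frac{N-n}{c_\alpha n(2N-n)}.$$

## IV. Optimization over Spectral Balls

We minimize $\bar{\mathcal L}$ over $\mathcal B_R=\{\Omega\succ0:\|\Omega\|\le R\}$, allowing $R=\infty$. It suffices to consider matrices with
$$\langle\hat\Sigma,\Omega\rangle\le N.\tag{1}$$
Indeed, if (1) fails, multiplying $\Omega$ by $N/\langle\hat\Sigma,\Omega\rangle$ strictly decreases $\mathcal L$ and does not increase $P$.

We now give a direction along which the likelihood improves at little cost. Split $X$ into its first $n$ rows $X_{\rm top}$, an almost surely invertible matrix, and the remaining rows $X_{\rm bot}$. Set
$$\Lambda=[\,-X_{\rm bot}X_{\rm top}^{-1},\ I\,],\qquad\Theta=\Lambda^\top\Lambda .$$
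Then $\Theta X=0$. Since $\Lambda\Lambda^\top\succeq I$, the matrix $\Theta$ has $N-n$ eigenvalues of size at least one.

The nonzero off-diagonal entries of $\Theta$ lie in the first $n$ rows or columns. With $k=\lceil n/m\rceil$, its nonzero groups have total weight at most
$$\alpha n(2N-n)+(1-\alpha)mk(2p-k)\le c_\alpha(n+m)(2N-n).$$
Hence, for every $s>0$,
$$\bar{\mathcal L}(I+s\Theta)\le\operatorname{tr}\hat\Sigma-(N-n)\Big[\ln s-\Big(1+\frac mn\Big)\frac{\rho(s\|\Theta\|_F)}{\theta_*}\Big].\tag{2}$$

## V. Theoretical Analysis

A group is *null* if $\Omega^*_g=0$, and *active* otherwise. Let $J$ be the set of positions lying in no null group. For $\alpha>0$ it is the support of $\Omega^*$. For $\alpha=0$ it is the union of the nonzero blocks. We assume the following.

- **(A1)** The true graph has maximum degree at most $d$. Thus each row of $J$ has at most $D=m(d+1)$ positions.
- **(A2)** The eigenvalues of $\Sigma^*$ lie in $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.
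- **(A3)** $\|((\Sigma^*\otimes\Sigma^*)_{J,J})^{-1}\|_{1,\infty}\le\kappa$.
- **(A4)** Every active group has $\|\Omega^*_g\|_F\ge\nu$, where $0<\nu\le1$.

Quantities like $\kappa$ also enter the bounds of [1] and [10]. We impose no irrepresentability condition.

We say that $\rho$ has *level* $t$ if, for a fixed constant $b$:

- **(P1)** $\rho(u)\ge\min(tu,t^2)$ for all $u\ge0$, and $\rho(1)\le bt^2$.
- **(P2)** On $[\nu/4,\infty)$, $\rho$ is twice continuously differentiable, with $u\rho'(u)\le\sigma^2$ and $u^2|\rho''(u)|\le\sigma^2$.

Such a penalty suppresses entries of size below $t$ and adds little bias to large ones.

Fix $\delta\in(0,1)$. Constants depend only on $m,\alpha,d,\beta_{\min},\beta_{\max},\kappa,b,\delta$, and $C,c$ may change from line to line. "W.h.p." means with probability at least $1-C/N$. Throughout, $K$ is a sufficiently large constant, chosen after all the others. Theorems 1 and 2 assume (A1)–(A4), (P1), (P2) and
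$$K\sigma\le t\le\nu/K,\qquad K\le R\le\infty.\tag{3}$$
A level $t$ satisfying (3) exists exactly when $n\ge K^4\nu^{-2}\ln N$. The deciding quantity is
$$\Psi=\inf_{1<u\le R}\frac{\rho(u)}{\ln u}.$$

### A. Analysis below the Threshold

**Theorem 1 (Lower Bound).** Suppose $\Psi<(1-\delta)\theta_*$. W.h.p., every global minimizer $\hat\Omega$ of $\bar{\mathcal L}$ over $\mathcal B_R$ satisfies $\|\hat\Omega\|\ge N^K$, and its graph has a node of degree at least $n/(2m)>d$. •

A global minimizer always exists when $R<\infty$. The proof is in Appendix B.

### B. Analysis above the Threshold

The matrix $\Theta$ uses about $n(2N-n)$ large entries to obtain $N-n$ large eigenvalues. The next lemma shows that no matrix satisfying (1) does substantially better, at any scale. It is proved in Appendix A.

**Lemma 1.** Assume (A2) and $K\ln N\le n<N$. There is a constant $A$ such that, w.h.p., the following holds for all $\Omega\succ0$ satisfying (1) and all $u\ge1$. Let $r(u)$ count the eigenvalues of $\Omega$ above $N^Au$, and let $e(u)$ count the ordered cross positions with $|\Omega_{ij}|>u$. Then
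$$r(u)\le(1+\delta/2)\,c_\alpha\theta_*\,e(u).\quad\bullet$$

**Theorem 2 (Global Recovery).** Suppose $\Psi\ge(1+\delta)\theta_*$. W.h.p., $\bar{\mathcal L}$ has a unique global minimizer $\hat\Omega$ over $\mathcal B_R$. Its graph is the true graph, and $\|\hat\Omega-\Omega^*\|\le C\sigma$. •

Theorem 2 and the two corollaries below are proved in Appendix C. Both corollaries assume (A1)–(A4).

**Corollary 1 (SCAD).** Fix $a>2$, let $K\sigma\le\lambda\le\nu/K$, and put
$$R_*=\exp\Big\{\frac{(a+1)\lambda^2}{2\theta_*}\Big\}.$$
If $K\le R\le R_*^{1/(1+\delta)}$, the conclusion of Theorem 2 holds, and $\hat\Omega$ is the maximum likelihood estimate with known support $J$. If $R>R_*^{1/(1-\delta)}$, the conclusion of Theorem 1 holds. •

**Corollary 2 (Log-Sum).** Let $R=\infty$, $\epsilon\le1/N$ and $\lambda\epsilon\le\sigma^2$. Suppose that $t=\{\frac12\lambda\epsilon\ln(1/\epsilon)\}^{1/2}$ satisfies (3). The conclusion of Theorem 2 holds if $\lambda\epsilon\ge(1+\delta)\theta_*$, and that of Theorem 1 holds if $\lambda\epsilon<(1-\delta)\theta_*$. •

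*Remark 1.* With $\lambda=K\sigma$ and $n\ll N$, the critical SCAD radius is $N^{(1+o(1))c_\alpha(a+1)K^2}$. The convexity argument certifies only a constant radius. □

*Remark 2.* Once $n\ge K^4\nu^{-2}\ln N$, every value $\theta=\lambda\epsilon\in(0,2\theta_*]$ is allowed in Corollary 2: take $\epsilon=\exp(-2K^2\sigma^2/\theta)$. This tuning has smaller $\epsilon$ and larger $\lambda$ than that of [1]. The next result applies to both tunings. □

**Theorem 3 (Existence).** Consider the log-sum penalty with $\epsilon\le1$ and $R=\infty$.

(i) For any $n<N$, if $\lambda\epsilon<\theta_*/(1+m/n)$, then $\bar{\mathcal L}$ is almost surely unbounded below.

(ii) Under the assumptions of Lemma 1, if $\lambda\epsilon\ge(1+\delta)\theta_*$, then w.h.p. $\bar{\mathcal L}$ attains its minimum. •

The proof is in Appendix B.

## VI. Numerical Example

The synthetic experiments of [1] include $p=100$, $m=4$, $n=200$, $\alpha=0.05$ and $\epsilon=10^{-4}$. Here $c_\alpha=0.2875$ and
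$$\theta_*/(1+m/n)=200/35190\approx5.68\times10^{-3}.$$
By Theorem 3(i), the log-sum objective in that experiment is almost surely unbounded below for every $\lambda\le56$. This does not contradict the local results of [1]. It shows that they cannot be made global at those settings.

## VII. Conclusions

For the penalties considered here, global graph recovery is decided by comparing $\rho(u)$ with $\theta_*\ln u$ on the feasible range. This gives the limit to which the uniqueness and recovery results of [1] can be extended. We have treated $m$ and $d$ as fixed and have not resolved the window $(1\pm\delta)\theta_*$. We make no claim about the cost of computing the global minimizer.

## Appendix A: Technical Lemmas and Proof of Lemma 1

Taking $K$ large makes $n$ and $N$ large and $\sigma$ small. We use this without comment. Put
$$\gamma=\delta/40,\qquad h=\lfloor(1-\gamma)n\rfloor,\qquad A_0=4/\gamma+3.$$

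**Lemma 2.** W.h.p., $\|\hat\Sigma-\Sigma^*\|_\infty\le C\sigma$. Moreover, w.h.p., every principal submatrix of $\hat\Sigma$ of order $h$, and the leading one of order $n$, has smallest eigenvalue at least $N^{-A_0}$. •

*Proof.* The first claim follows from the standard entrywise tail bound [10, Lemma 1] and a union bound.

For an index set $\mathcal I$ of size $k\le n$ and $i\in\mathcal I$, the variable $n/[(\hat\Sigma_{\mathcal{II}})^{-1}]_{ii}$ is a $\chi^2_{n-k+1}$ variable times a conditional variance, which is at least $\beta_{\min}$. Also $\Pr(\chi_j^2\le x)\le x^{j/2}$. Take $x=N^{-4/\gamma}$.

For $k=h$ there are at most $N^n$ pairs $(\mathcal I,i)$, and each $\chi^2$ variable is below $x$ with probability at most $N^{-2n}$. For the leading set of size $n$, the total probability is at most $n\sqrt x\le1/N$. Outside these events, each inverse has trace at most $n^2/(\beta_{\min}x)\le N^{A_0}$. ∎

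We work on this event from now on. It gives $\operatorname{tr}\hat\Sigma\le CN$ and $\|X\|_F^2\le N^3$. If $M\succ0$ has $i$th column $z$, then $M\succeq zz^\top/M_{ii}$. Therefore
$$M_{ii}\le N^{A_0}\langle\hat\Sigma,M\rangle\quad\text{if row $i$ of $M$ has at most $h$ nonzero entries.}\tag{4}$$

For symmetric $M_0$, let $\mathcal M_q(M_0)$ be the set of symmetric $M\succeq I/N$ that differ from $M_0$ in at most $q$ positions on or above the diagonal.

**Lemma 3.** For $q\ge1$ and $0<\eta\le1$, the set $\{M^{-1}:M\in\mathcal M_q(M_0)\}$ contains an $\eta$-net in spectral norm of size at most $(N^8/\eta)^q$. •

*Proof.* Warren's theorem, in the form given in [13], states that $s\ge q$ real polynomials of degree at most $k$ in $q$ variables realize at most $(8\mathrm eks/q)^q$ sign vectors in $\{-,0,+\}^s$.

We may assume $q\le N(N+1)/2$. Fix the $q$ free positions, in at most $N^{2q}$ ways, and apply the theorem to
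$$\operatorname{adj}(M)_{ij}-(l\eta/N)\det M,\qquad i,j\le N,\quad l\in\mathbb Z,\quad |l|\le\lceil N^2/\eta\rceil.$$
These are at most $5N^4/\eta$ polynomials of degree at most $N$, so there are at most $(N^6/\eta)^q$ sign vectors. The entries of $M^{-1}$ lie in $[-N,N]$. Two matrices with the same sign vector therefore have inverses within $\eta/N$ entrywise, and hence within $\eta$ in norm. Choose one matrix for each realized sign vector. ∎

**Proof of Lemma 1.** Let $\eta=N^{-A/2}$, with $A$ large in terms of $A_0$ and $\gamma$. We first show that few net points are nearly orthogonal to the data in their lowest eigendirections. We then show that one matrix with large eigenvalues produces many such net points.

*Step 1: an upper count.* For each $q\le N^2$, fix the net of Lemma 3 with $M_0=I$. For each net point $Q$ and $1\le r\le N$, fix a matrix $V_{Q,r}$ of orthonormal eigenvectors for its $r$ smallest eigenvalues. Call $Q$ *$r$-compatible* if
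$$\|V_{Q,r}^\top X\|_F\le7\eta N^2.$$
The matrix $V_{Q,r}^\top X$ has density at most $(2\pi\beta_{\min})^{-nr/2}$, so this event has probability at most $(\eta N^3)^{nr}$. By Markov's inequality and a union bound over $(q,r)$, w.h.p. the number of $r$-compatible points in the $q$th net is at most
$$N^4(N^8/\eta)^q(\eta N^3)^{nr}\tag{5}$$
for all $q$ and $r$. The rest of the proof is deterministic.

*Step 2: reduction to a sparse pattern.* Fix $\Omega$ and $u$, write $r=r(u)$ and $e=e(u)$, and assume $r\ge1$. By Lemma 2 and interlacing, $\hat\Sigma$ has $n$ eigenvalues of size at least $N^{-A_0}$. If $r>N-n$, their eigenspace would intersect that of the $r$ largest eigenvalues of $\Omega$, giving $\langle\hat\Sigma,\Omega\rangle\ge N^{A-A_0}>N$. Thus $r\le N-n$.

Form $\Omega'$ from $\Omega/u$ by deleting the cross entries of magnitude at most one and adding $NI$. Then
$$\Omega/u\preceq\Omega'\preceq\Omega/u+2NI,\qquad\langle\hat\Sigma,\Omega'\rangle\le N^3,\qquad\|\Omega'^{1/2}X\|_F\le N^2.$$
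Call a row of $\Omega'$ *heavy* if it has more than $h$ nonzero entries, and *light* otherwise. By (4), light rows have $\Omega'_{ii}\le N^{3+A_0}$.

There are more than $h$ heavy rows. Suppose otherwise. Let $\mathcal I$ be the heavy set, and let $X'$ be $X$ with its light rows zeroed. The bound on light diagonal entries gives $\|\Omega'^{1/2}(X-X')\|_F^2\le N^{7+A_0}$. By Lemma 2,
$$nN^{-A_0}\operatorname{tr}\Omega'_{\mathcal{II}}\le\|\Omega'^{1/2}X'\|_F^2\le4N^{7+A_0}.$$
Hence $\operatorname{tr}\Omega'\le N^{8+2A_0}<N^A$, contradicting $r\ge1$.

Let $\mathcal F$ consist of the $e$ retained cross positions, together with all positions in diagonal blocks that have a heavy row or column index. This set is symmetric, and each heavy row has more than $h$ positions in it. At least $h-m\ge n/2$ of these are cross positions, so there are at most $2e/n$ heavy rows. The number $q$ of positions of $\mathcal F$ on or above the diagonal therefore satisfies
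$$2q\le(1+4m/n)e\le(1+\gamma)e.\tag{6}$$
The nonzero entries of $\Omega'$ outside $\mathcal F$ have two light indices. Thus $\|\Omega'-\Omega'_{\mathcal F}\|\le N^{4+A_0}$.

*Step 3: perturbations.* For symmetric $Y$ supported on $\mathcal F$ with $\|Y\|_F\le1/4$, put
$$M_Y=I+Y+\eta\Omega'_{\mathcal F}.$$
Then $\|M_Y-I-\eta\Omega'\|\le1/2$. So $M_Y\in\mathcal M_q(I)$, and $M_Y$ has $r$ eigenvalues of size at least $\eta N^A=1/\eta$. Choose a net point $Q_Y$ within $\eta$ of $M_Y^{-1}$.

Write $X=X_1+X_2$, where $X_2$ is the projection of $X$ on the eigenspaces of $\Omega'$ with eigenvalue above $\eta^{-2}$. From $\|\Omega'^{1/2}X\|_F\le N^2$ we get
$$\|X_2\|_F\le\eta N^2,\qquad\|\eta\Omega'X_1\|_F\le N^2,\qquad\|M_YX_1\|_F\le2N^2.$$
The $r$ smallest eigenvalues of $Q_Y$ lie in $(0,2\eta]$. Hence $V=V_{Q_Y,r}$ satisfies $\|V^\top M_Y^{-1}\|\le3\eta$, and
$$\|V^\top X\|_F\le3\eta\|M_YX_1\|_F+\|X_2\|_F\le7\eta N^2.$$
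Every $Q_Y$ is therefore $r$-compatible.

Suppose $Q_Y=Q_{Y'}$. The identity $Y-Y'=M_Y(M_{Y'}^{-1}-M_Y^{-1})M_{Y'}$ gives $\|X_1^\top(Y-Y')X_1\|_F\le8\eta N^4$. Restoring $X_2$, we obtain
$$\|X^\top(Y-Y')X\|_F\le9\eta N^4.\tag{7}$$

*Step 4: a lower count.* Select $h$ heavy rows, and $h$ positions of $\mathcal F$ in each. Let $W$ be any matrix, not necessarily symmetric, supported on these $h^2$ positions. Applying Lemma 2 to the selected rows, and then to each row of $W$, gives
$$\|X^\top WX\|_F\ge N^{-A_0/2}\|WX\|_F\ge N^{-A_0}\|W\|_F.$$
Those $W$ for which $X^\top WX$ is symmetric form a space of dimension
$$k_0\ge h^2-\binom n2\ge(1-8\gamma)n^2/2.$$
For such $W$, the matrix $Y=(W+W^\top)/2$ is supported on $\mathcal F$, has $\|Y\|_F\le\|W\|_F$, and satisfies $X^\top YX=X^\top WX$.

By volume comparison, the ball of radius $1/4$ in this space contains at least $(\eta N^{5+A_0})^{-k_0}$ points at mutual distances greater than $9\eta N^{4+A_0}$. By (7), they give distinct $r$-compatible net points. Comparing with (5) and taking logarithms,
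$$(A/2-5-A_0)(k_0+nr)\le(A/2+12)q.$$
For large $A$ this yields $k_0+nr\le(1+\gamma)q$. By (6),
$$n(2r+n)\le\frac{(1+\gamma)^2}{1-8\gamma}\,e\le(1+\delta/2)e.$$
Finally, $r\le N-n$ implies $r/\{n(2r+n)\}\le c_\alpha\theta_*$. Multiplying the last two inequalities proves the lemma. ∎

## Appendix B: Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Choose a finite $u\in(1,R]$ with $\rho(u)<(1-\delta)\theta_*\ln u$. Since $\rho(u)\ge t^2\ge K^2\sigma^2$ and $c_\alpha\ge1/m$,
$$(N-n)\ln u\ge(K^2/m)N\ln N.$$
Lemma 2 gives $\|\Theta\|_F\le\|\Lambda\|_F^2\le N^{4+A_0}$. Put $s=uN^{-5-A_0}$. Then $s\|\Theta\|_F\le u/N$ and $I+s\Theta\in\mathcal B_R$. Since $m/n\le\delta/2$, (2) gives
$$\bar{\mathcal L}(I+s\Theta)\le CN\ln N-\tfrac\delta2(N-n)\ln u\le-KN\ln N.$$
Every $\Omega\succ0$ satisfies $\bar{\mathcal L}(\Omega)\ge-N\ln\|\Omega\|$. So a global minimizer has $\|\hat\Omega\|\ge N^K$, and some $\hat\Omega_{ii}\ge N^{K-1}$.

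By (1) and (4), row $i$ has more than $h$ nonzero entries. At least $h-m\ge n/2$ of them are cross entries, so the node containing index $i$ has at least $n/(2m)$ neighbors. ∎

For the remaining proofs, define
$$\mathcal T(\Omega)=\sum_k\ln_+\frac{\phi_k(\Omega)}{N^{A+1}},\qquad\psi_g=(1+\delta/2)\theta_*\ln_+\frac{\|\Omega_g\|_\infty}{N}.$$
If (1) holds, Lemma 1 gives
$$\mathcal T(\Omega)=\int_N^\infty r(u)\frac{du}u\le(1+\delta/2)c_\alpha\theta_*\sum_{(i,j)\text{ cross}}\ln_+\frac{|\Omega_{ij}|}N\le\sum_gw_g\psi_g.\tag{8}$$
The last step uses that a block has $m^2$ entries and weight $(1-\alpha)m$. Moreover, if $\Psi\ge(1+\delta)\theta_*$ and $\Omega\in\mathcal B_R$, then
$$\psi_g\le\frac{1+\delta/2}{1+\delta}\,\rho(\|\Omega_g\|_\infty)\le(1-\delta/4)\rho(\|\Omega_g\|_F).\tag{9}$$

**Proof of Theorem 3.** For (i), let $s\to\infty$ in (2).

For (ii), note that $\Psi=\lambda\epsilon$. On the set (1), inequalities (8) and (9) give
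$$\bar{\mathcal L}(\Omega)\ge(\delta/4)P(\Omega)-(A+1)N\ln N.$$
On any sublevel set within (1), the cross entries are therefore bounded. Lemma 1, with $u$ so large that $e(u)=0$, then bounds $\|\Omega\|$. The inequality $-\ln\det\Omega\le\bar{\mathcal L}(\Omega)$ bounds the determinant below. Such a sublevel set is compact, so the minimum is attained. ∎

## Appendix C: Technical Lemmas and Proof of Theorem 2

We first construct the candidate minimizer.

**Lemma 4.** There is $\Omega_0\succ0$ supported on $J$, with $\|\Omega_0-\Omega^*\|\le C\sigma$, such that $\Sigma_0=\Omega_0^{-1}$ satisfies
$$(\hat\Sigma-\Sigma_0)_J=-Z,\qquad\|\hat\Sigma-\Sigma_0\|_\infty\le C\sigma.\tag{10}$$
Here $Z=\sum_{g\text{ active}}w_gZ^g$, where $Z^g=\rho'(u_g)(\Omega_0)_g/u_g$ and $u_g=\|(\Omega_0)_g\|_F\in[\nu/2,C]$. •

*Proof.* Consider symmetric $U$ supported on $J$ with $\|U\|_\infty\le C_1\sigma$. Then $\|U\|\le DC_1\sigma$, and
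$$(\Omega^*+U)^{-1}=\Sigma^*-\Sigma^*U\Sigma^*+\mathcal R(U),\qquad\|\mathcal R(U)\|\le CC_1^2\sigma^2\le\sigma.$$
The active groups of $\Omega^*+U$ have norm at least $\nu/2$. Let $Z(U)$ be defined like $Z$, at $\Omega^*+U$. It is continuous in $U$, and (P2) gives $\|Z(U)\|_\infty\le2m\sigma^2/\nu\le\sigma$.

Identify matrices supported on $J$ with vectors. By (A3) and Lemma 2, the map
$$U\mapsto-((\Sigma^*\otimes\Sigma^*)_{J,J})^{-1}\big[\hat\Sigma-\Sigma^*-\mathcal R(U)+Z(U)\big]_J$$
sends the set under consideration into itself for a suitable constant $C_1$. Take a Brouwer fixed point $U$ and put $\Omega_0=\Omega^*+U$. The fixed-point equation is the first part of (10). The second follows from $\|\Sigma_0-\Sigma^*\|\le C\sigma$. ∎

Note that $Z$ has zero diagonal and that $\Omega_0$ has the true graph.

Put $T=N^{A+5}$ and define
$$\mathcal L_T(M)=\mathcal L(M)+\ln\det(I+M/T)=\langle\hat\Sigma,M\rangle+\ln\det(M^{-1}+I/T).$$
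This function is convex, since its Hessian is $M^{-1}\otimes M^{-1}-(M+TI)^{-1}\otimes(M+TI)^{-1}\succeq0$.

**Lemma 5.** W.h.p., $\mathcal L_T(M)\ge\mathcal L(\Omega^*)-Cq\sigma^2$ for all $q\ge0$ and all $M\in\mathcal M_q(\Omega^*)$. •

*Proof.* The case $q=0$ is immediate. For $q\ge1$, Lemma 3 with $\eta=1/(2T)$ gives a net of size at most $N^{(A+14)q}$. For each net point $Q$, the likelihood ratio
$$\exp\{\tfrac n2[\mathcal L(\Omega^*)-\mathcal L((Q+\eta I)^{-1})]\}$$
has mean one. By Markov's inequality, all these ratios are at most $N^{(A+16)q}$, except with probability $\sum_{q\ge1}N^{-2q}$.

If $\|M^{-1}-Q\|\le\eta$, then $M^{-1}\preceq Q+\eta I\preceq M^{-1}+I/T$. Hence
$$\mathcal L_T(M)\ge\mathcal L((Q+\eta I)^{-1})\ge\mathcal L(\Omega^*)-2(A+16)q\sigma^2.\quad∎$$

Lemma 5 applies to sparse perturbations. The next lemma replaces many small entries by a few larger ones.

**Lemma 6.** Let $F$ be symmetric with zero diagonal and $\|F\|_\infty\le t\le1$, and let $\omega\ge1$. There are a symmetric $F'$ with $F'_{ij}\in\{0,t\operatorname{sgn}F_{ij}\}$ and a diagonal $Y\succeq0$ with at most $t\|F\|_1$ nonzero entries such that
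$$\|F'\|_1\le34\|F\|_1,\qquad\operatorname{tr}Y\le16t\|F\|_1/\omega,\qquad F-F'-Y\preceq33\omega I.\quad\bullet$$

*Proof.* We use [14, Theorem 1.4]: for independent finitely supported real random variables $\xi_k$ and vectors $z_k$, some outcome satisfies
$$\Big\|\sum_k(\mathbb E\xi_k-\xi_k)z_kz_k^\top\Big\|\le4\Big\|\sum_k\operatorname{Var}(\xi_k)(z_kz_k^\top)^2\Big\|^{1/2}.$$

Let $\ell_i=\sum_j|F_{ij}|$ and $W=\operatorname{diag}(\omega+t\ell_i/\omega)$. The entries of $F$ with $\ell_i,\ell_j\le\omega$ form a matrix of norm at most $\omega$. Set $F'=0$ there.

For each remaining pair $i<j$ with $F_{ij}\ne0$, let $\xi_{ij}\in\{0,t\}$ have mean $|F_{ij}|$. Put $y_{ij}=\mathbf e_i+\operatorname{sgn}(F_{ij})\mathbf e_j$ and $z_{ij}=W^{-1/2}y_{ij}$. Since $\|z_{ij}\|^2\le2/\omega$ and $\operatorname{Var}\xi_{ij}\le t|F_{ij}|$,
$$\sum\operatorname{Var}(\xi_{ij})(z_{ij}z_{ij}^\top)^2\preceq(4t/\omega)\operatorname{diag}(\ell_i/W_{ii})\preceq4I.$$
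So for some outcome, $\Xi=\sum(|F_{ij}|-\xi_{ij})y_{ij}y_{ij}^\top$ satisfies $-8W\preceq\Xi\preceq8W$. Set $F'_{ij}=\xi_{ij}\operatorname{sgn}F_{ij}$.

Because $|\Xi_{ii}|\le8W_{ii}$, removing the diagonal of $\Xi$ gives $F-F'\preceq\omega I+16W$. If $\ell_i>\omega$, then $W_{ii}\le2\ell_i$ and
$$\sum_j|F'_{ij}|=\ell_i-\Xi_{ii}\le17\ell_i.$$
Every nonzero entry of $F'$ lies in such a row or column, which bounds $\|F'\|_1$. The remaining claims follow by taking $Y_{ii}=16t\ell_i/\omega$ when $t\ell_i>\omega^2$, and $Y_{ii}=0$ otherwise. ∎

We measure errors through the singular values $s_k(M)$, using
$$H(M)=\sum_k\min(s_k(M)^2,1)=\min_Q\{\operatorname{rank}Q+\|M-Q\|_F^2\}.$$
The second expression gives
$$H(M+M')\le2H(M)+2H(M'),\qquad H(UMU')\le\max(1,\|U\|^2\|U'\|^2)H(M).$$
In particular, passing to a submatrix does not increase $H$.

If $M$ has at most $k$ nonzero entries in each row and column, then
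$$\sum_{i,j}\min(M_{ij}^2,1)\le2k^2H(M).\tag{11}$$
To see this, say that nonzero positions $(i,j)$ and $(i',j')$ conflict if $M_{ij'}\ne0$ or $M_{i'j}\ne0$. Each conflicts with fewer than $2k^2$ others, so greedy coloring gives at most $2k^2$ conflict-free classes. After a permutation, each class spans a diagonal submatrix, and so contributes at most $H(M)$.

Fix $\zeta\in(0,1)$, to be chosen later. For $\Omega\succ0$ define
$$\Delta=\Omega-\Omega_0,\qquad\Pi=\sum_{(i,j)\notin J}\min(t|\Omega_{ij}|,t^2),\qquad\mathcal H=H(\Delta)+\Pi.$$
We also use the following objects.

- $F$ keeps the entries of $\Delta$ outside $J$ of magnitude at most $t$.
- $\mathcal A$ is the set of rows with more than $1/\zeta$ entries outside $J$ of magnitude above $t$.
- $G$ keeps the entries $\Delta_{ij}$ with $(i,j)\in J$, $i,j\notin\mathcal A$ and $|\Delta_{ij}|\le1$.
- $v=\sum_{i,j\notin\mathcal A}\min(\Delta_{ij}^2,1)$.

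Then
$$|\mathcal A|\le\zeta\Pi/t^2,\qquad\|F\|_F^2\le t\|F\|_1\le\Pi,\qquad\|G\|_F^2\le v\le C_\zeta\mathcal H.\tag{12}$$
For the last bound, apply (11) to the principal submatrix of $\Delta-F$ on $\mathcal A^c$. It has at most $D+1/\zeta$ nonzero entries per row, and $H(\Delta-F)\le2\mathcal H$.

**Lemma 7.** There is $c_0>0$, independent of $\zeta$, with the following property. If $K$ is large enough in terms of $\zeta$, then on the events of Lemmas 2 and 5, every $\Omega\succ0$ satisfies
$$\mathcal L(\Omega)-\mathcal L(\Omega_0)\ge c_0H(\Delta)-\zeta\mathcal H-\langle Z,G\rangle-\mathcal T(\Omega).\quad\bullet$$

*Proof.* Let $\tau\in(0,1/2]$ be small. In this proof $C$ may depend on $\zeta$, but not on $\tau$ or $K$.

Let $x_k>-1$ be the ordered eigenvalues of $\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$, and put
$$f(x)=\tau^{-1}\ln(1+\tau x)-\ln(1+x).$$
From $f'(x)=(1-\tau)x/\{(1+\tau x)(1+x)\}$ we get $f(x)\ge\min(x^2,1)/12$. Since $\|\Omega_0\|\le2/\beta_{\min}$, there is $c_0>0$ with
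$$\tfrac1{12}\sum_k\min(x_k^2,1)\ge c_0H(\Delta).\tag{13}$$

Suppose first that $\|\Delta\|_F\le t$. Then $\Delta=G+F$. Using (10), (13) and $x-\ln(1+x)\ge f(x)$,
$$\mathcal L(\Omega)-\mathcal L(\Omega_0)=\langle\hat\Sigma-\Sigma_0,\Delta\rangle+\sum_k\{x_k-\ln(1+x_k)\}\ge-\langle Z,G\rangle-C\Pi/K+c_0H(\Delta).$$
This proves the claim in that case. Otherwise $H(\Delta)\ge t^2\ge K^2/N$, so additive errors of order $1/N$ are at most $C\mathcal H/K$.

*Step 1: decomposition.* Apply Lemma 6 to $F$ with $\omega=\tau^{-1/2}$, and set
$$E_1=G+F-F',\qquad E=E_1-Y,\qquad B=\Delta-E.$$
By (12) and $\|G\|\le D$,
$$\|E_1\|_F^2\le C\mathcal H,\qquad\operatorname{tr}Y\le16\sqrt\tau\,\Pi,\qquad\tau E\preceq C\sqrt\tau\,I.$$
Since $\operatorname{rank}Y\le\Pi$, we also have $H(B)\le C\mathcal H$. The number $q$ of nonzero entries of $B=(\Delta-G-F)+F'+Y$ satisfies
$$q\le(\Pi/t^2+2D|\mathcal A|+v)+34\Pi/t^2+\Pi\le C\mathcal H/t^2.$$
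Thus $q\sigma^2\le C\mathcal H/K^2$.

For small $\tau$, both $\Omega_1=\Omega_0+\tau\Delta$ and $\Omega_2=\Omega_0-\tau E$ dominate $\Omega_0/2$. Their midpoint is $\Omega_0+\tau B/2$.

*Step 2: the midpoint.* Put $U=\Omega_0-\Omega^*$ and $M=\Omega^*+\tau B/2$. For $s\in[0,1]$, both $M+sU$ and $\Omega^*+sU$ dominate $cI$. The derivative in $s$ of $\mathcal L(M+sU)-\mathcal L(\Omega^*+sU)$ is $\langle Q_s,U\rangle$, where
$$Q_s=(\Omega^*+sU)^{-1}-(M+sU)^{-1}=(\Omega^*+sU)^{-1}(\tau B/2)(M+sU)^{-1}.$$
The first form gives $\|Q_s\|\le C$. The second then gives $\operatorname{rank}Q_s\le q$ and $\|Q_s\|_F^2\le CH(Q_s)\le C\mathcal H$. Hence
$$|\langle Q_s,U\rangle|\le\|U\|\sqrt q\,\|Q_s\|_F\le C\mathcal H/K.$$
Replacing $M$ by $M+U$ changes $\ln\det(I+M/T)$ by at most $N\|U\|/T\le1/N$. Lemma 5, applied to $M$, now yields
$$\mathcal L_T(\Omega_0+\tau B/2)\ge\mathcal L(\Omega_0)-C\mathcal H/K.\tag{14}$$

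*Step 3: the endpoint $\Omega_2$.* Let $y_k\ge-1/2$ be the eigenvalues of $\tilde E=-\tau\Sigma_0^{1/2}E\Sigma_0^{1/2}$, and put $\mathcal S=\sum_k\min(y_k^2,|y_k|)$. Let $Q$ be $\tilde E$ with its eigenvalues clipped to $[-1,1]$. Then $\|Q\|\le1$, $\|Q\|_F^2\le\mathcal S$, and
$$\mathcal S=\langle Q,\tilde E\rangle\le C\tau\|E_1\|_F\sqrt{\mathcal S}+C\tau\operatorname{tr}Y.$$
Therefore $\mathcal S\le C\tau^{3/2}\mathcal H$.

For $y\ge-1/2$ we have $y-\ln(1+y)\le\min(y^2,|y|)$. By (10), $\hat\Sigma-\Sigma_0$ has zero diagonal and $|\langle\hat\Sigma-\Sigma_0,F-F'\rangle|\le C\Pi/K$. Also $\ln\det(I+\Omega_2/T)\le\operatorname{tr}\Omega_2/T\le CN^2/T\le1/N$. Consequently,
$$\mathcal L_T(\Omega_2)-\mathcal L(\Omega_0)\le-\tau\langle\hat\Sigma-\Sigma_0,E\rangle+\mathcal S+1/N\le\tau\langle Z,G\rangle+C(\tau^{3/2}+1/K)\mathcal H.$$
Together with (14) and the convexity of $\mathcal L_T$, this gives
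$$\mathcal L_T(\Omega_1)-\mathcal L(\Omega_0)\ge-\tau\langle Z,G\rangle-C(\tau^{3/2}+1/K)\mathcal H.\tag{15}$$

*Step 4: from $\Omega_1$ to $\Omega$.* We have the identity
$$\mathcal L(\Omega)-\mathcal L(\Omega_0)=\tau^{-1}\{\mathcal L(\Omega_1)-\mathcal L(\Omega_0)\}+\sum_kf(x_k).$$
Since $\phi_k(\Omega_1)\le\|\Omega_0\|(1+\tau x_k)\le N(1+\tau x_k)$, the right side is at least
$$\tau^{-1}\{\mathcal L_T(\Omega_1)-\mathcal L(\Omega_0)\}+\sum_kf_T(x_k),$$
where
$$f_T(x)=\frac1\tau\ln\frac{1+\tau x}{1+N(1+\tau x)/T}-\ln(1+x).$$
If $1+x\le N^{A+2}$, then $f_T(x)\ge f(x)-1/(\tau N^2)$. The first term of $f_T$ is increasing, so for all $x>-1$,
$$f_T(x)\ge\frac{\min(x^2,1)}{12}-\frac1{\tau N^2}-\ln_+\frac{1+x}{N^{A+2}}.$$
Finally, $1+x_k\le\|\Sigma_0\|\phi_k(\Omega)\le N\phi_k(\Omega)$. Summing over $k$ and using (13) and (15),
$$\mathcal L(\Omega)-\mathcal L(\Omega_0)\ge c_0H(\Delta)-\langle Z,G\rangle-\mathcal T(\Omega)-C\Big(\sqrt\tau+\frac1{\tau K}\Big)\mathcal H.$$
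Choose $\tau$ small and then $K$ large. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 1, 2 and 5. Since $R\ge K$, we have $\Omega_0\in\mathcal B_R$. Let $\Omega\in\mathcal B_R$ satisfy (1). We bound $P(\Omega)-P(\Omega_0)$ group by group.

*Null groups.* These vanish at $\Omega_0$, cover the complement of $J$, and have at most $m^2$ entries each. By (9) and (P1), they contribute at least
$$\sum_{g\text{ null}}w_g\psi_g+c_1\Pi,\qquad c_1=\frac{\delta\min_gw_g}{4m^2}.$$

*Regular active groups.* Call an active group *regular* if it meets no row or column indexed by $\mathcal A$ and $\|\Delta_g\|_F\le\nu/4$. For such a group, $\psi_g=0$ and $\langle Z^g,\Delta\rangle=\langle Z^g,G\rangle$. The group norm stays at least $\nu/4$ on the segment from $\Omega_0$ to $\Omega$. By (P2) and Taylor's theorem,
$$\rho(\|\Omega_g\|_F)-\rho(u_g)\ge\psi_g+\langle Z^g,G\rangle-8\sigma^2\nu^{-2}\|\Delta_g\|_F^2.$$
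The sum of $\|\Delta_g\|_F^2$ over regular groups is at most $2v$.

*Other active groups.* There are at most $C|\mathcal A|+32v/\nu^2$ of these. By (P1) and (P2),
$$\rho(u_g)\le bt^2+\sigma^2\ln_+u_g\le Ct^2,$$
$$|\langle Z^g,G\rangle|\le2\sigma^2\nu^{-1}\|G_g\|_F\le\sigma^2+\sigma^2\nu^{-2}\|G_g\|_F^2.$$
With (9), these bounds give
$$\rho(\|\Omega_g\|_F)-\rho(u_g)\ge\psi_g+\langle Z^g,G\rangle-Ct^2-\sigma^2\nu^{-2}\|G_g\|_F^2.$$

Now sum over all groups with their weights, and use (8), (12) and $t/\nu\le1/K$. For a constant $C_2$ independent of $\zeta$,
$$P(\Omega)-P(\Omega_0)\ge\mathcal T(\Omega)+\langle Z,G\rangle+c_1\Pi-C_2\zeta\Pi-C_\zeta\mathcal H/K^2.$$
Adding Lemma 7 cancels both $\mathcal T(\Omega)$ and $\langle Z,G\rangle$. Choose $\zeta$ small, and then $K$ large, to obtain
$$\bar{\mathcal L}(\Omega)-\bar{\mathcal L}(\Omega_0)\ge\tfrac12\min(c_0,c_1)\,\mathcal H.$$
The right side is positive unless $\Omega=\Omega_0$. Matrices violating (1) are strictly improved by rescaling. Hence $\Omega_0$ is the unique global minimizer, and Lemma 4 gives the remaining claims. ∎

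**Proof of Corollaries 1 and 2.** SCAD satisfies (P1) with $t=\lambda$ and $b=(a+1)/2$. For $K>4a$ it is constant on $[\nu/4,\infty)$. Thus (P2) holds, $Z=0$, and $\Psi=(a+1)\lambda^2/(2\ln R)$. When $Z=0$, (10) is the likelihood equation for the support $J$. Corollary 1 follows from Theorems 1 and 2.

For log-sum, $t\ge\sigma\ge\sqrt\epsilon$, so $\rho(t)\ge\lambda\epsilon\ln(t/\epsilon)\ge t^2$. Concavity and monotonicity give the lower bound in (P1), and $\rho(1)\le4t^2$. Both $u\rho'(u)$ and $u^2|\rho''(u)|$ are at most $\lambda\epsilon\le\sigma^2$, which is (P2). Since $\Psi=\lambda\epsilon$, Corollary 2 follows. ∎
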